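# Known Baseline Rewards and the Optimal Regret of Multi-Task Conservative Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conservative bandit learner is told the expected rewards of its baseline actions so that it can stay safe. We ask what these numbers are worth as information when $T$ tasks in dimension $d$ share a representation of rank $r$. Each task has $k$ baseline actions and is played for $N$ rounds on the unit ball. For almost every instance, polylogarithmic regret is attainable if and only if $(k+1)T\ge r(d+T-r)$. For random baselines and $d\ge 2r$, the minimax regret has order $(r-k-1)T\sqrt N+d\sqrt{rTN}$ when $k\le r-2$, up to an additive initialization cost. At the critical value $k=r-1$, the first term is replaced by one of order $TN^{1/4}$. A polynomial-time algorithm attains these rates and, with high probability, satisfies every stage-wise constraint.

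## I. Introduction

In multi-task linear bandits, a shared low-rank representation reduces the cost of learning. On the unit ball, the minimax regret is of order $rT\sqrt N+d\sqrt{rTN}$, up to logarithms [4], [5]. The first term pays for the task-specific coefficients and dominates when there are many tasks.

Lin and Moothedath [1] added a stage-wise conservative constraint to the multi-task problem: every action must earn a fixed fraction of a known baseline reward. This changes the problem in a second way. Each baseline reward is a noiseless linear equation in one column of the parameter matrix, and the low rank ties the equations of different tasks together. It is therefore natural to ask:

*How many baseline actions per task does it take to remove the cost of exploration?*

Rank-$r$ matrices have $r(d+T-r)$ degrees of freedom, and the baselines give $kT$ equations. We show that the right count is $(k+1)T$. Greedy play measures the norm of each task parameter at almost no cost, so it acts as one more baseline.

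**Main Contributions:** (1) We give a safe algorithm with a regret bound that adapts to the information in arbitrary baselines. (2) We find the exact threshold between $\sqrt N$ and polylogarithmic regret. (3) For random baselines, we prove matching upper and lower bounds whose leading terms have no logarithmic factors.

One baseline per task already matters at the two default ranks in the experiments of [1]. At rank two it lowers the task-specific regret from $T\sqrt N$ to $TN^{1/4}$. At rank one it gives polylogarithmic regret as soon as $T\ge d-1$.

**Related Work:** Stage-wise conservative linear bandits were studied for one task in [2], [3], and we use their initial exploration scheme. The bound stated in [1] is $\widetilde O(\sigma_{\max}\sqrt{rNT})$, for Gaussian actions. For task parameters of constant norm, the top singular value $\sigma_{\max}$ is at least of order $\sqrt{T/r}$, so that bound is at least of order $T\sqrt N$.

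The closest earlier idea comes from pricing. Keskin and Zeevi [6] showed that knowing the demand at one incumbent price lowers the regret from $\sqrt N$ to $\log N$. Bu, Simchi-Levi and Xu [7] refined this to an inverse-square law in the distance between the incumbent and optimal prices. Our instance-dependent bound is a spectral form of that law. The new difficulty is that the equations act through an unknown subspace, and nearly degenerate tasks amplify the error in its estimate.

For a single linear bandit, $k$ known equations reduce the dimension to $d-k$ [8], and [9] treats general offline coverage. Offline trajectories are used to learn a latent subspace in [10]. We are not aware of earlier work that obtains the threshold or the critical rate below.

**Table I.** Leading regret terms on the unit ball, for $d\ge2r$. The last three rows are for random baselines. The constant $C'$ may depend on $d$.

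| Work | Baselines per task | Safe | Regret |
|---|---|---|---|
| [4], [5] | none | no | $\widetilde\Theta(rT\sqrt N+d\sqrt{rTN})$ |
| [2], task by task | any | yes | $\widetilde O(dT\sqrt N)$ |
| [8], task by task | $k$ | no | $\widetilde O((d-k)T\sqrt N)$ |
| **This work** | $k\le r-2$ | yes | $\Theta((r-k-1)T\sqrt N+d\sqrt{rTN})$ |
| **This work** | $k=r-1$ | yes | $\Theta_d(TN^{1/4})+\Theta(d\sqrt{rTN})$ |
| **This work** | $k\ge r$, $T\ge C'\log N$ | yes | at most $C'T\log^3(NT)$ |

## II. Problem Setting

### A. Problem Setting

Let $1\le r,k<d$, $T\ge r$ and $N\ge2$. In round $n\in[N]$, the learner picks an action $x_{n,t}$ in the unit ball of $\mathbb R^d$ for each task $t\in[T]$. It observes $x_{n,t}^\top\theta_t+\eta_{n,t}$, with independent standard Gaussian noise. The optimal action is $x_t^\star=\theta_t/\|\theta_t\|$, and the regret is
$$\mathcal R=\sum_{n,t}(x_t^\star-x_{n,t})^\top\theta_t .$$

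The baseline policy of task $t$ uses $k$ linearly independent actions on a fixed schedule. They are the rows of $X_t\in\mathbb R^{k\times d}$. The learner knows $X_t$ and the baseline rewards $X_t\theta_t$. Write $x_{b_{n,t}}$ and $r_{b_{n,t}}$ for the baseline action and reward in round $n$. For a given $\alpha\in(0,1)$, the constraint is
$$x_{n,t}^\top\theta_t\ge(1-\alpha)r_{b_{n,t}}\qquad\text{for all }n,t.\tag{1}$$

### B. Preliminaries

**Assumption 1.** We have $\Theta=[\theta_1\cdots\theta_T]=B[w_1\cdots w_T]$, where $B\in\mathbb R^{d\times r}$ has orthonormal columns. Moreover, $\frac12\le\|\theta_t\|\le1$ and $\sigma_r(\Theta)^2\ge\nu T/r$ for a known $\nu\in(0,1]$.

These are the shared-representation, incoherence and conditioning requirements of [1], with the scale fixed.

**Assumption 2.** For known $r_l,\kappa_l>0$, each baseline action $x$ of task $t$ satisfies $r_l\le x^\top\theta_t\le\|\theta_t\|-\kappa_l$.

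This is the baseline assumption of [2], with a positive gap.

An *instance* is a tuple $(\Theta,X_1,\dots,X_T)$ satisfying both assumptions. For $\delta\in(0,\frac12]$, an algorithm is *$\delta$-safe* if (1) holds with probability at least $1-\delta$ on every instance.

**Notations:** Put $L=\log(2NT/\delta)$ and $\mathrm{SD}(\widehat B,B)=\|\widehat B\widehat B^\top-BB^\top\|$. Singular values are listed in decreasing order and padded with zeros. Constants $c,C$ depend only on $\nu,\kappa_l$. Constants $c',C'$ may also depend on $d$, $r_l$ and the parameter $\Lambda$ below.

Let the rows of $Q_t$ be an orthonormal basis of the row space of $X_t$. The *free measurements* of task $t$ are described by
$$A_t=\begin{bmatrix}Q_t\\ x_t^{\star\top}\end{bmatrix},\qquad \sigma_{t,i}=\sigma_i(A_tB),\quad i\in[r].$$
Their sensitivity to a change of representation is $\gamma\ge0$, where
$$\gamma^2=\min_{\substack{E\in\mathbb R^{d\times r}\\ B^\top E=0,\ \|E\|=1}}\ \frac1T\sum_t\sigma_{t,r}^2\min_{a\in\mathbb R^r}\|A_t(Ba+Ew_t)\|^2 .\tag{2}$$
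Neither $\sigma_{t,i}$ nor $\gamma$ depends on the choice of bases.

**Definition 1.** Let $U$ be the law of a $k\times d$ matrix whose rows are independent and uniform in the unit ball. A random instance is *$\Lambda$-smooth* if $B$ is deterministic, the pairs $(w_t,X_t)$ are independent, and each pair has density at most $\Lambda$ with respect to $\pi_t\otimes U$ for some probability measure $\pi_t$.

This includes any fixed $\Theta$ with independent baselines of bounded density. The baseline laws may depend on $\Theta$, and the learner does not know them.

## III. Proposed Algorithm

The algorithm uses the free measurements where they are informative and pays for exploration elsewhere. Mode P learns the representation by probing. Mode F learns it from the free measurements. The alternation of exploration and greedy play follows [11].

### A. Conservative Safe Exploration

Put $\rho=\kappa_l/6$ and $\rho_0=\alpha r_l/2$. A radius $\rho_1\le\rho$ is specified below. For each $i\in[d]$, every task plays $(1-\rho_0)x_{b_{n,t}}+\rho_0e_i$ for $n_0=\lceil9(d+L)/(\rho_0\rho_1)^2\rceil$ rounds. Subtracting $(1-\rho_0)r_{b_{n,t}}$, averaging and dividing by $\rho_0$ gives an estimate $\theta_t^0$. Let $\mathcal C_t$ be the ball of radius $\rho_1$ around $\theta_t^0$.

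All later estimates $\widehat\theta_t$ lie in $\mathcal C_t$. The greedy action is $\widehat x_t=\widehat\theta_t/\|\widehat\theta_t\|$, or $e_1$ if $\widehat\theta_t=0$.

To *probe* a unit vector $u$ with precision $v\ge1$, a task plays each of $(1-\rho)\widehat x_t\pm\rho u$ for $\lceil v/(2\rho^2)\rceil$ rounds. The difference of the two mean rewards, divided by $2\rho$, is $u^\top\theta_t$ plus fresh Gaussian noise of variance at most $1/v$. A probe takes at most $Cv$ rounds.

### B. Estimation

**Algorithm 1.** Run the safe exploration and set $\widehat\theta_t=\theta_t^0$. Let $\widehat B$ hold the top $r$ left singular vectors of $\widehat\Theta$. In epoch $m=1,2,\dots$, put $g=g_m=2^{m-1}g_1$ and $\tau=K\lambda/\sqrt g$, and perform the following steps. Stop after round $N$.

1. **Greedy play.** Each task plays $\widehat x_t$ for $g$ rounds. Let $\widehat A_t$ be $A_t$ with $\widehat x_t$ in place of $x_t^\star$. The baseline rewards and the mean observed reward give $Y_t=\widehat A_t\theta_t+\xi_te_{k+1}$, where $\xi_t\sim\mathcal N(0,1/g)$.

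2. **Shared probes (mode P only).** Each task probes $e_1,\dots,e_d$ twice, with precision $v=\sqrt{rg/T}+K(d+L)$. This gives independent noisy copies $Z,Z'$ of $\Theta$. Replace $\widehat B$ by the top $r$ left singular vectors of $Z'$.

3. **Task probes.** From the SVD of $\widehat A_t\widehat B$, obtain an orthonormal basis $(u_{t,i})_{i\le r}$ of $\operatorname{span}\widehat B$ whose images $\widehat A_tu_{t,i}$ are orthogonal, with norms $\widehat\sigma_{t,i}=\sigma_i(\widehat A_t\widehat B)$. Call $i$ *weak* if $\widehat\sigma_{t,i}^2\le\tau$, and *strong* otherwise. Probe each weak $u_{t,i}$ with precision $\sqrt g$, obtaining $z_{t,i}$. A task that finishes early plays $\widehat x_t$. Set $\widehat w_t=\widehat B^\top\widehat\theta_t$ and
$$\widetilde\theta_t=\sum_{\text{weak}}z_{t,i}u_{t,i}+\sum_{\text{strong}}\widehat\sigma_{t,i}^{-2}u_{t,i}(\widehat A_tu_{t,i})^\top Y_t,$$
$$J_t=I-\sum_{\text{weak}}u_{t,i}u_{t,i}^\top-\sum_{\text{strong}}\widehat\sigma_{t,i}^{-2}u_{t,i}(\widehat A_tu_{t,i})^\top\widehat A_t .$$

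4. **Update.**
   - *Mode P.* Find $\widehat E\in\mathbb R^{d\times r}$ minimizing $\sum_t\|\widetilde\theta_t+J_tE\widehat w_t-Z_t\|^2$. Replace $\widehat\theta_t$ by the projection of $\widetilde\theta_t+J_t\widehat E\widehat w_t$ onto $\mathcal C_t$.
   - *Mode F.* Find $(\widehat E,\widehat a_1,\dots,\widehat a_T)$ minimizing $\sum_t\|\widehat A_t(\widehat Ba_t+E\widehat w_t)-Y_t\|^2$ subject to $\widehat B^\top E=0$. Replace $\widehat B$ by an orthonormal basis of $\operatorname{span}(\widehat B+\widehat E)$. Replace $\widehat\theta_t$ by the projection of $\widetilde\theta_t$ onto $\mathcal C_t$.

Step 2 uses the rectangular SVD estimator of [5]. Step 4 is a Gauss–Newton step, a familiar device in low-rank recovery [14].

**Setting of parameters.** The constant $K$ is sufficiently large and depends only on $\nu$. In mode P,
$$\rho_1=\rho,\qquad g_1=d^2,\qquad\lambda=\max\{1,d\sqrt{r/T}\}.$$
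Mode F takes an input $\gamma_0\in(0,1]$. With $\zeta=\gamma_0/K$, it uses
$$\rho_1=\min\{\rho,\tfrac\zeta2\sqrt{\nu/r}\},\qquad g_1=\lceil K^3d^2L/\gamma_0^4\rceil,\qquad\lambda=\zeta^2g_1 .$$

## IV. Main Results and Guarantees

We first establish safety and an instance-dependent regret bound. We then give the threshold and the minimax rates.

**Theorem 1.** Algorithm 1 is $\delta$-safe in both modes, for every input $\gamma_0$.

The proof is in Appendix B-A.

**Theorem 2.** Let
$$\Phi=\sum_{j=0}^{\lfloor\log_2N\rfloor}\sum_{t=1}^T\sum_{i=1}^r\min\Big\{2^{j/2},\frac{\lambda}{\sigma_{t,i}^2}\Big\}.$$
On every instance, mode P satisfies
$$\mathbb E\mathcal R\le C\Big(\Phi+d\sqrt{rTN}+\frac{Td^2L^2}{(\alpha r_l)^2}\Big).$$
On every instance with $\gamma\ge\gamma_0$, mode F satisfies
$$\mathbb E\mathcal R\le C\Big(\Phi+\frac{Td^3L^2}{(\alpha r_l\gamma_0)^2}\Big).$$

**Discussion on Theorem 2.** We always have $\Phi\le CrT\sqrt N$. Thus mode P attains the rate of [5] under the constraint (1), up to the additive term. A direction with $\sigma_{t,i}>0$ costs only $O(\lambda\sigma_{t,i}^{-2}\log N)$. The algorithm does not need to know the $\sigma_{t,i}$.

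**Proof Sketch (Details in Appendix B-B).** The matrix $J_t$ can amplify the representation error by a factor of order $g^{1/4}$. To first order, however, the amplified errors of all tasks lie in one known space of dimension at most $dr$. Mode P removes them by regression, adding a total squared error of at most $dr/v$ whatever the amplification. The remaining error contracts from one epoch to the next.

In the next theorem, "almost every" refers to volume on the product of the manifold of rank-$r$ matrices and $(\mathbb R^{k\times d})^T$.

**Theorem 3.** Fix all parameters except $N$.

1. If $(k+1)T\ge r(d+T-r)$, then mode F with $\gamma_0=L^{-1/2}$ has $\mathbb E\mathcal R=O(\log^3N)$ on almost every instance. The implied constant depends on the instance.
2. If $(k+1)T<r(d+T-r)$, then every algorithm has $\limsup_{N\to\infty}\mathbb E\mathcal R/\sqrt N>0$ on almost every instance. The algorithm may be unsafe and may depend on $N$.

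**Discussion on Theorem 3.** Take $k=r$. Almost every $r$-dimensional subspace fits all the baseline equations exactly, however many tasks there are. Nevertheless, $T=r(d-r)$ tasks give polylogarithmic regret, and one task fewer does not.

**Proof Sketch (Details in Appendix B-C).** The map from $\Theta$ to its baseline rewards and column norms has a derivative of full rank almost everywhere. If the derivative is injective, Theorem 2 applies. Otherwise the map has level sets of positive dimension, and distinguishing nearby points of a level set requires suboptimal play.

Let $\mathfrak R$ be the minimax expected regret of $\delta$-safe algorithms over $\Lambda$-smooth random instances.

**Theorem 4.** We have
$$\mathfrak R\le\begin{cases}C\big((r-k-1)T\sqrt N+d\sqrt{rTN}\big)+C'TL^2/\alpha^2,&k\le r-2,\\[2pt] C'TN^{1/4}+Cd\sqrt{rTN}+C'TL^2/\alpha^2,&k=r-1,\\[2pt] C'TL^3/\alpha^2,&k\ge r,\ T\ge C'\log N.\end{cases}$$
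Conversely, let $\nu\le\frac18$, $r_l,\kappa_l\le\frac14$ and $T\ge2r$. Let $\Lambda$ and $N$ exceed constants depending only on $d$. Then, even without the safety requirement,
$$\mathfrak R\ge c(d-r)\sqrt{rTN}+\begin{cases}c(r-k-1)T\sqrt N,&k\le r-2,\\ c'TN^{1/4},&k=r-1.\end{cases}$$

**Discussion on Theorem 4.** The coefficient of $T\sqrt N$ has the order of the number of unknowns left in each task after the $k+1$ free equations. It vanishes at $k=r-1$. There, for fixed $d$, the regret is of order $\sqrt{TN}$ when $T\le\sqrt N$. For more tasks the term $TN^{1/4}$ takes over.

**Proof Sketch (Details in Appendix B-D).** The matrix $A_tB$ is square exactly when $k=r-1$. Its smallest singular value is then below $N^{-1/4}$ with probability of order $N^{-1/4}$. Each such task costs order $\sqrt N$, which gives $TN^{1/4}$. A rectangular matrix is nearly rank deficient so rarely that the corresponding cost is polylogarithmic.

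**Time Complexity.** There are $O(\log N)$ epochs. Each needs at most $T+1$ SVDs and one linear least-squares problem with at most $r(d+T)$ unknowns.

**Remark 1.** The upper bounds persist if each $Q_t\theta_t$ is known only within Euclidean distance $N^{-1/2}$. The added error in $Y_t$ is at most $\sqrt{2/g}$, which changes only constants. The safe exploration ends only if $N\ge dn_0$, so its added error is at most $1/(\rho_0\sqrt{n_0})$. The choice of $n_0$ leaves room for this.

## V. Conclusion

The baseline rewards that define a conservative constraint also change the optimal regret of multi-task learning. Together with greedy play they give $k+1$ equations per task, and this count determines the regime. The analysis uses the curvature of the unit ball. We have not optimized the additive initialization cost, the power of the logarithm, or the dependence on $d$ in the $TN^{1/4}$ term. We report no experiments.

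## References

[1] J. Lin and S. Moothedath, "Multi-task representation learning for conservative linear bandits," arXiv:2605.12176, 2026.

[2] A. Moradipari, C. Thrampoulidis, and M. Alizadeh, "Stage-wise conservative linear bandits," *NeurIPS*, 2020.

[3] K. Khezeli and E. Bitar, "Safe linear stochastic bandits," *AAAI*, 2020.

[4] J. Yang, W. Hu, J. D. Lee, and S. S. Du, "Impact of representation learning in linear bandits," *ICLR*, 2021.

[5] J. Yang, Q. Lei, J. D. Lee, and S. S. Du, "Nearly minimax algorithms for linear bandits with shared representation," arXiv:2203.15664, 2022.

[6] N. B. Keskin and A. Zeevi, "Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies," *Operations Research*, 2014.

[7] J. Bu, D. Simchi-Levi, and Y. Xu, "Online pricing with offline data: Phase transition and inverse square law," arXiv:1910.08693, 2019.

[8] G. Tennenholtz, U. Shalit, S. Mannor, and Y. Efroni, "Bandits with partially observable confounded data," *UAI*, 2021.

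[9] K. Chandak, V. Tkachuk, X. Tan, and C. Szepesvári, "Gaussian-width bounds for offline-to-online linear bandits," arXiv:2610.12990, 2026.

[10] C. Kausik, K. Tan, and A. Tewari, "Leveraging offline data in linear latent contextual bandits," arXiv:2405.17324, 2024.

[11] P. Rusmevichientong and J. N. Tsitsiklis, "Linearly parameterized bandits," *Mathematics of Operations Research*, 2010.

[12] T. Lattimore and C. Szepesvári, *Bandit Algorithms*, Cambridge University Press, 2020.

[13] T. T. Cai and A. Zhang, "Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics," *Annals of Statistics*, 2018.

[14] P. Zilber and B. Nadler, "GNMR: A provable one-line algorithm for low rank matrix recovery," *SIAM Journal on Mathematics of Data Science*, 2022.

## Appendix A. Preliminaries

We use three standard facts.

- *Mirsky's inequality:* $\sum_i(\sigma_i(M)-\sigma_i(M'))^2\le\|M-M'\|_F^2$.
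- *Gaussian concentration:* a standard Gaussian vector in $\mathbb R^d$ has norm at most $\sqrt d+\sqrt{2L}$ with probability at least $1-e^{-L}$. For a standard Gaussian $d\times T$ matrix, the corresponding bound is $\sqrt d+\sqrt T+\sqrt{2L}$.
- *The Bretagnolle–Huber inequality* [12, Theorem 14.2]: $\mathbb P(F)+\mathbb P'(F^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$ for every event $F$.

**Proposition 1** ([13, Theorem 3]). Let $M\in\mathbb R^{d\times T}$ have rank $r$ and left singular basis $B$, and let $G$ have independent standard Gaussian entries. If $\widehat B$ holds the top $r$ left singular vectors of $M+G$, then $\mathbb E\,\mathrm{SD}(\widehat B,B)^2$ is at most an absolute constant times $d(\sigma_r(M)^2+T)/\sigma_r(M)^4$.

**Proposition 2.** Write $\epsilon=\mathrm{SD}(\widehat B,B)$ and $\widehat P=\widehat B\widehat B^\top$.

1. If $\widehat B$ holds the top $r$ left singular vectors of $\Theta+G$, for any matrix $G$, then $\epsilon\le2\|G\|/\sigma_r(\Theta)$.
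2. If $\epsilon\le\frac12$, there is a matrix $E^\star$ with $\widehat B^\top E^\star=0$ and $\|E^\star\|\le2\epsilon$ such that $\operatorname{span}(\widehat B+E^\star)=\operatorname{span}B$ and $\theta_t=(\widehat B+E^\star)\widehat B^\top\theta_t$ for all $t$.

*Proof.* For 1), use $\epsilon\,\sigma_r(\Theta)\le\|(I-\widehat P)\Theta\|\le\sigma_{r+1}(\Theta+G)+\|G\|\le2\|G\|$. For 2), take $E^\star=(I-\widehat P)B(\widehat B^\top B)^{-1}$. Then $\|E^\star\|\le\epsilon/\sqrt{1-\epsilon^2}$ and $\widehat B+E^\star=B(\widehat B^\top B)^{-1}$. ∎

Since $\frac12\le\|\theta_t\|\le1$, every $x$ in the ball and every greedy action satisfy
$$\|x-x_t^\star\|^2\le4(x_t^\star-x)^\top\theta_t,\qquad 2(x_t^\star-\widehat x_t)^\top\theta_t\le\|\widehat x_t-x_t^\star\|^2\le16\|\widehat\theta_t-\theta_t\|^2.\tag{3}$$

## Appendix B. Supporting Results and Proofs

Let $\mathcal E$ be the event that $\theta_t\in\mathcal C_t$ for all $t$. Gaussian concentration gives $\mathbb P(\mathcal E^c)\le Te^{-L}=\delta/(2N)$.

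In Lemmas 1–3 we condition on an outcome of the safe exploration in $\mathcal E$. Then $\|\widehat\theta_t-\theta_t\|\le2\rho_1\le1$ always, and projecting onto $\mathcal C_t$ cannot increase an error. We consider epochs with $g_m\le2N$, running the last one to completion if necessary. Constants $C_0$ depend only on $\nu$, and not on $K$.

Let $\widehat\Theta_m$ be the estimate at the start of epoch $m$. Let $\epsilon=\epsilon_m$ be the subspace distance of the basis used in Step 3. Put
$$D_m=g_m\,\mathbb E\|\widehat\Theta_m-\Theta\|_F^2,\qquad\phi(s)=\frac{\sqrt g\,\tau}{\max\{\tau,s^2\}}=\min\Big\{\sqrt g,\frac{K\lambda}{s^2}\Big\}.$$
Finally, let $\Phi_m=\sum_{t,i}\phi(\sigma_{t,i})$ and $\widehat\Phi_m=\sum_{t,i}\phi(\widehat\sigma_{t,i})$.

**Lemma 1.** The following hold in both modes.

1. $J_t\widehat B=0$ and $\|J_t\|^2\le2+4\max_{\text{strong}}\widehat\sigma_{t,i}^{-2}$, where an empty maximum is zero.
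2. $\widetilde\theta_t=\theta_t-J_t\theta_t+\chi_t$, where $g\,\mathbb E\sum_t\|\chi_t\|^2\le\mathbb E\widehat\Phi_m$.
3. Steps 1 and 3 have expected regret at most $C(D_m+\mathbb E\widehat\Phi_m)$.
4. If $\mathbb E\epsilon^2\le\tau$, then $\mathbb E\widehat\Phi_m\le24\Phi_m+16D_m/K$.

*Proof.* 1) Both families $(u_{t,i})_i$ and $(\widehat A_tu_{t,i})_i$ are orthogonal, so $J_tu_{t,i}=0$. The first two terms of $J_t$ form an orthogonal projection. The third has norm at most $\|\widehat A_t\|\max_{\text{strong}}\widehat\sigma_{t,i}^{-1}$, and $\|\widehat A_t\|\le\sqrt2$.

2) The directions $u_{t,i}$ are independent of $\xi_t$ and of the noise in Step 3. The component of $\chi_t$ along a weak direction has conditional second moment at most $1/\sqrt g$. Along a strong direction it is at most $1/(g\widehat\sigma_{t,i}^2)$. Both are at most $\phi(\widehat\sigma_{t,i})/g$, since $K\lambda\ge1$.

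3) A weak probe costs at most $C\sqrt g=C\phi(\widehat\sigma_{t,i})$. Each task plays greedily for at most $g+Cr\sqrt g\le Cg$ rounds, because $g\ge d^2$. Now apply (3).

4) For all $s,s'\ge0$,
$$\phi(s)\le4\phi(s')+\sqrt g\,(s-s')^2/\tau .$$
Indeed, the first term suffices if $s'^2\le4\tau$ or $s\ge s'/2$. Otherwise $(s-s')^2>\tau$, and the second term suffices.

Apply this with $s=\widehat\sigma_{t,i}$ and $s'=\sigma'_{t,i}:=\sigma_i(A_t\widehat B)$. Mirsky's inequality and (3) give $\sum_i(\widehat\sigma_{t,i}-\sigma'_{t,i})^2\le16\|\widehat\theta_t-\theta_t\|^2$. Also $\sqrt g/\tau\le g/K$.

Finally, $|\sigma_{t,i}-\sigma'_{t,i}|\le\sqrt2\epsilon$, so $\sigma_{t,i}^2\le2\sigma_{t,i}'^2+4\epsilon^2$. This implies $\phi(\sigma'_{t,i})\le(2+4\epsilon^2/\tau)\phi(\sigma_{t,i})$. Sum and take expectations. ∎

**Lemma 2.** In mode P, $\mathbb E\epsilon_m^2\le\tau$ and
$$D_{m+1}\le\tfrac12D_m+C\big(\Phi_m+d\sqrt{rTg_m}+T\big).$$

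*Proof.* For $K\ge1/\nu$ we have $v\sigma_r(\Theta)^2\ge T$. Proposition 1, applied to a rescaling of $Z'$, gives
$$\mathbb E\epsilon^2\le\frac{C_0dr}{vT}\le C_0\min\Big\{\frac1K,\frac\lambda{\sqrt g}\Big\}=\frac{C_0}K\min\{1,\tau\}.\tag{4}$$
This proves the first claim for large $K$. By Proposition 2 and Gaussian concentration, $\epsilon^2\le24/(\nu K)\le\frac14$ except with probability $e^{-L}$.

When $\epsilon\le\frac12$, Proposition 2 and Lemma 1 give $J_t\theta_t=J_tE^\star\widehat B^\top\theta_t$. Hence
$$\widetilde\theta_t+J_tE^\star\widehat w_t-\theta_t=\chi_t+J_tE^\star\widehat B^\top(\widehat\theta_t-\theta_t).\tag{5}$$

Step 4 projects $Z$ onto an affine space that has dimension at most $dr$ and is independent of $Z$. Averaged over $Z$, the squared error of this projection is at most $dr/v$ plus the squared distance from $\Theta$ to that space. Identity (5) bounds the distance.

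Moreover, $\epsilon$ is a function of $Z'$ and is therefore independent of $\widehat\Theta_m$. Thus
$$\mathbb E\|\widehat\Theta_{m+1}-\Theta\|_F^2\le2\,\mathbb E\sum_t\|\chi_t\|^2+8\Big(2+\frac4\tau\Big)\mathbb E\epsilon^2\,\frac{D_m}g+\frac{dr}v+Te^{-L}.$$
Multiply by $2g$, and use (4) and Lemma 1. The coefficient of $D_m$ is at most $C_0/K\le\frac12$. The remaining terms are bounded using $gdr/v\le d\sqrt{rTg}$ and $ge^{-L}\le1$. ∎

**Lemma 3.** In mode F with $\gamma\ge\gamma_0$, we have $\mathbb E\epsilon_m^2\le\tau$ and
$$D_{m+1}\le\tfrac12D_m+C(\Phi_m+T\lambda).$$

*Proof.* We first show that if $\epsilon_m\le\zeta$ and $\max_t|\xi_t|\le\xi$, then
$$\epsilon_{m+1}\le C_0(\xi+\zeta\epsilon_m)/\gamma_0.\tag{6}$$

Recall that $\|\widehat\theta_t-\theta_t\|\le2\rho_1\le\zeta$. At the feasible point $(E^\star,(\widehat B^\top\theta_t)_t)$ of Step 4, each residual has norm at most $\xi+3\zeta\epsilon$. Let $(E,(a_t)_t)$ be the least-squares solution minus this point. Then $\widehat f_t=\|\widehat A_t(\widehat Ba_t+E\widehat w_t)\|$ satisfies
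$$\Big(\frac1T\sum_t\widehat f_t^2\Big)^{1/2}\le2(\xi+3\zeta\epsilon).$$

Rotate the basis $B$ so that $\|B-\widehat B\|\le\sqrt2\zeta$. Then $\|\widehat w_t-w_t\|\le3\zeta$ and $\|\widehat A_t-A_t\|\le4\zeta$. So $f_t=\|A_t(Ba_t+Ew_t)\|$ satisfies, for an absolute constant $C_1$,
$$f_t\le\widehat f_t+C_1\zeta(\|a_t\|+\|E\|),\qquad\sigma_{t,r}\|a_t\|\le f_t+\sqrt2\|E\|.$$
Since $\sigma_{t,r}\le\sqrt2$, these combine to
$$\sigma_{t,r}f_t\le\sqrt2\,\widehat f_t+C_1\zeta\big(f_t+2\sqrt2\|E\|\big).$$

Let $\mu_t=\min_a\|A_t(Ba+Ew_t)\|$, so that $\mu_t\le\min\{f_t,\sqrt2\|E\|\}$. Use the first of these bounds when $\sigma_{t,r}\ge2C_1\zeta$, and the second otherwise. In both cases,
$$\sigma_{t,r}\mu_t\le3\widehat f_t+6C_1\zeta\|E\|.$$

Replacing $E$ by $(I-BB^\top)E$ leaves $\mu_t$ unchanged. The new matrix has norm at least $\|E\|/2$, because $\widehat B^\top E=0$. By (2),
$$\gamma_0\|E\|/2\le6(\xi+3\zeta\epsilon)+6C_1\zeta\|E\|.$$
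For large $K$ the last term is absorbed on the left. Finally, $\sigma_r(\widehat B+\widehat E)\ge1$ and $\operatorname{span}(\widehat B+E^\star)=\operatorname{span}B$, so $\epsilon_{m+1}\le\|E\|$. This proves (6).

Except with probability $2TNe^{-2L}\le1/(2N)$, we have $|\xi_t|\le2\sqrt{L/g_m}$ in all tasks and epochs. On this event we claim that $\epsilon_m\le\sqrt{\lambda/g_m}$, which is at most $\zeta$.

For $m=1$, Proposition 2 gives $\epsilon_1\le2\rho_1\sqrt{r/\nu}\le\zeta=\sqrt{\lambda/g_1}$. Since $\lambda\ge KL/\gamma_0^2$, inequality (6) gives the induction step:
$$\epsilon_{m+1}\le C_0(2K^{-1/2}+K^{-1})\sqrt{\lambda/g_m}\le\sqrt{\lambda/g_{m+1}}.$$
Therefore $\mathbb E\epsilon_m^2\le2\lambda/g_m\le\tau$.

On the same event, Lemma 1 gives
$$g\|J_t\theta_t\|^2\le\lambda\|J_t\|^2\le2\lambda+4\sum_i\phi(\widehat\sigma_{t,i}).$$
Off the event, the total squared error is at most $T$. Hence $D_{m+1}\le C_0(\mathbb E\widehat\Phi_m+T\lambda)$, and part 4 of Lemma 1 completes the proof. ∎

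**Lemma 4.** For almost every instance, the map $\Delta\mapsto(A_t\Delta_t)_t$, on the tangent space at $\Theta$ of the rank-$r$ matrices, has rank $\min\{(k+1)T,\ r(d+T-r)\}$.

*Proof.* Tangent vectors are uniquely written as $\Delta_t=Ba_t+Ew_t$ with $B^\top E=0$. For almost every $\Theta$, any $r$ of the $w_t$ are linearly independent. Fix such a $\Theta$.

Replacing $Q_t$ by $X_t$ preserves the rank and makes all minors polynomials in the baselines. It therefore suffices to find one choice of baselines, admissible or not, that attains the stated rank.

Let $q=k+1-r$. If $q\le0$, choose rows of $X_t$ in $\operatorname{span}B$ that, together with $\theta_t$, are independent. The map is then onto.

If $q\ge1$, choose $r-1$ rows that complete $\theta_t$ to a basis of $\operatorname{span}B$. Together with $x_t^\star$, these determine $a_t$. Take the other $q\le d-r$ rows from an orthonormal basis $p_1,\dots,p_{d-r}$ of $(\operatorname{span}B)^\perp$, cycling through this basis from one task to the next.

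The vector $p_j$ is used by $T_j$ distinct tasks, where $T_j$ is the floor or the ceiling of $qT/(d-r)$. These tasks measure $p_j^\top Ew_t$. The rank is therefore
$$rT+\sum_j\min\{r,T_j\}=rT+\min\{r(d-r),qT\}.\qquad∎$$

**Lemma 5.** Consider a $\Lambda$-smooth instance, and let $p=\min\{k+1,r\}$.

1. $\mathbb P(\sigma_{t,p}\le s)\le C's^{|k+1-r|+1}$ for all $s>0$.
2. If $k\ge r$, then $\mathbb P(\gamma<c')\le C'e^{-c'T}$.

*Proof.* 1) At the cost of a factor $\Lambda$, we may fix $w_t$ and take $X_t\sim U$. Choose $B$ with last column $x_t^\star$, and write $X_tB=[G\ \ y]$. Then
$$\begin{bmatrix}X_t\\x_t^{\star\top}\end{bmatrix}B=\begin{bmatrix}I&y\\0&1\end{bmatrix}\begin{bmatrix}G&0\\0&1\end{bmatrix}.$$
If $r=1$, then $\sigma_{t,1}\ge1$ and there is nothing to prove. Otherwise, $\|X_t\|,\|y\|\le\sqrt k$ gives $\sigma_{t,p}\ge c'\min\{1,\sigma_{p-1}(G)\}$.

View $G$ as $p-1$ vectors in dimension $\max\{k,r-1\}$. If $\sigma_{p-1}(G)\le s$, one of them is within $\sqrt p\,s$ of the span of the others. That span has codimension at least $|k+1-r|+1$. Since $G$ has bounded density and bounded support, the claim follows.

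2) Fix $E$ as in (2), and let $\beta=\nu/(2r)$. We have $\sum_t\|Ew_t\|^2\ge2\beta T$, and each term is at most one. So at least $\beta T$ tasks have $\|Ew_t\|^2\ge\beta$.

Let $u_t=Ew_t/\|Ew_t\|$, or a fixed unit vector orthogonal to $B$ if $Ew_t=0$. Put $\Gamma_t=\sigma_{t,r}\min_a\|A_t(Ba+u_t)\|$. By rotation invariance, its law under $\pi_t\otimes U$ depends only on $d,r,k$. It is almost surely positive, because $k\ge r$ makes $A_t[B\ \ u_t]$ almost surely of rank $r+1$.

Choose $\Gamma_0>0$ so that this law gives mass at most $\beta/(4\Lambda)$ to $[0,\Gamma_0]$. By Hoeffding's inequality, except with probability $e^{-\beta^2T/8}$, at most $\beta T/2$ tasks have $\Gamma_t\le\Gamma_0$. The average in (2) is then at least $\beta^2\Gamma_0^2/2$.

The square root of this average is a seminorm in $E$, bounded by $2\|E\|$. A union bound over a $(\beta\Gamma_0/8)$-net of the admissible matrices $E$ finishes the proof. ∎

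The next lemma adapts the hypercube argument for the unit ball [12, Chapter 24].

**Lemma 6.** Let $\Theta^\omega$, $\omega\in\{\pm1\}^H$, be instances with the same baselines, baseline rewards and column norms. Let $\Delta_t^{\omega,j}$ be the change in column $t$ when $\omega_j$ is flipped. Suppose that, for all $\omega,j,t$,
$$V_0\le N\sum_{t'}\|\Delta_{t'}^{\omega,j}\|^4\le1,\qquad\sum_{j'}\Delta_t^{\omega,j'}(\Delta_t^{\omega,j'})^\top\preceq\beta I .$$
Then, for every algorithm, the expected regret in the tasks that depend on $\omega$, averaged over $\omega$, is at least $HV_0/(64e^2\beta)$.

*Proof.* Fix $\omega,j$ and drop these indices. Primes refer to the flipped instance. Put
$$V=N\sum_t\|\Delta_t\|^4,\qquad S=\sum_{n,t}\big(\Delta_t^\top(x_{n,t}-x_t^\star)\big)^2,$$
and define $S'$ in the same way from $x_t^{\star\prime}$.

Equality of the norms gives $\Delta_t^\top x_t^{\star\prime}=-\Delta_t^\top x_t^\star=\|\Delta_t\|^2/(2\|\theta_t\|)$. Hence $S+S'\ge V/2$ on every trajectory. The learner receives the same initial data in both instances, so
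$$\mathrm{KL}(\mathbb P,\mathbb P')=\tfrac12\mathbb E\sum_{n,t}(\Delta_t^\top x_{n,t})^2\le\mathbb ES+V.$$

If $\mathbb ES\le V$, this is at most $2$. The Bretagnolle–Huber inequality for $\{S\ge V/4\}$ then gives $\mathbb ES+\mathbb E'S'\ge V/(8e^2)$. The same bound is immediate if $\mathbb ES>V$.

Average over $\omega$ and sum over $j$. By (3), $\sum_jS^{\omega,j}$ is at most $4\beta$ times the regret in the tasks that depend on $\omega$. ∎

### A. Proof of Theorem 1

Every action is a convex combination of points in the ball. During the safe exploration, the expected reward is at least $r_{b_{n,t}}-2\rho_0\ge(1-\alpha)r_{b_{n,t}}$.

Afterwards, on $\mathcal E$, we have $\widehat x_t^\top\theta_t\ge\|\widehat\theta_t\|-2\rho\ge\|\theta_t\|-4\rho$. A probe loses at most a further $2\rho$. So every later action earns at least $\|\theta_t\|-\kappa_l\ge r_{b_{n,t}}$. ∎

### B. Proof of Theorem 2

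The safe exploration costs at most $2Tdn_0$, and $\mathcal E^c$ contributes at most $T$. On $\mathcal E$, we have $D_1\le Td^2$ in mode P and $D_1\le T\lambda\le CTd^2L/\gamma_0^2$ in mode F. All these quantities are covered by the stated additive terms.

If $g_1\ge N$, only the first greedy step can follow the safe exploration, and it costs at most $8D_1$. Otherwise there are at most $CL$ epochs, each with $g_m\le2N$. Summing the recursion of Lemma 2 or Lemma 3 gives
$$\sum_mD_m\le2D_1+C\sum_m\Phi_m+\begin{cases}C(d\sqrt{rTN}+TL)&\text{in mode P},\\ CT\lambda L&\text{in mode F}.\end{cases}$$
Matching $g_m$ with the power of two in $(g_m/4,g_m/2]$ shows that $\sum_m\Phi_m\le2K\Phi$.

By parts 3 and 4 of Lemma 1, Steps 1 and 3 cost at most $C\sum_m(D_m+\Phi_m)$. In mode P, Step 2 costs at most $CTdv$ per epoch. These costs sum to at most $Cd\sqrt{rTN}+CTd(d+L)L$. ∎

### C. Proof of Theorem 3

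1) By Lemma 4, the map $(E,(a_t)_t)\mapsto(A_t(Ba_t+Ew_t))_t$ is injective for almost every instance. Taking $E=0$ shows that every $\sigma_{t,r}$ is positive. Compactness then gives $\gamma>0$, so $\gamma\ge\gamma_0$ for large $N$. Theorem 2, with $\lambda=O(L^2)$, gives regret $O(L^3)$.

2) Let $\Psi$ map an instance to $(X_t,X_t\theta_t,\|\theta_t\|)_{t\le T}$. By Lemma 4, at almost every instance $\Psi$ is a submersion with fibers of positive dimension.

Suppose that $\mathbb E\mathcal R/\sqrt N\to0$ on a set of positive measure. By Egorov's theorem, the convergence is uniform on a subset $F$ of positive measure. We may assume that $F$ lies in a bounded bi-Lipschitz chart in which $\Psi$ does not depend on the first coordinate.

Translation is continuous in $L^1$, so $F\cap(F+he_1)$ is nonempty for all small $h$. Thus $F$ contains two instances with the same value of $\Psi$ whose parameter matrices are at distance of order $h$.

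Take $h$ to be a small constant times $N^{-1/4}$. Lemma 6 applies with $H=1$, constant $V_0$ and $\beta=O(N^{-1/2})$. One of the two instances has regret $\Omega(\sqrt N)$, contradicting uniform convergence. ∎

### D. Proof of Theorem 4

**Upper bounds.** Let $p=\min\{k+1,r\}$. Each task has $r-p$ singular values that are identically zero. Together they contribute at most $C(r-p)T\sqrt N$ to $\Phi$. The other singular values are at least $\sigma_{t,p}$. For $g\ge1$, Lemma 5 gives
$$\mathbb E\min\Big\{\sqrt g,\frac\lambda{\sigma_{t,p}^2}\Big\}=\int_0^{\sqrt g}\mathbb P\Big(\sigma_{t,p}^2<\frac\lambda s\Big)ds\le\begin{cases}C'\sqrt\lambda\,g^{1/4},&k=r-1,\\ C'\lambda\log(2g),&k\ne r-1.\end{cases}$$

In mode P, $\lambda\le d$. Summing over dyadic $g\le N$ in Theorem 2 proves the first two bounds.

For the third, use mode F with $\gamma_0$ equal to the constant in part 2 of Lemma 5. Then $\lambda\le C'L$ and $\mathbb E\Phi\le C'TL^3$. The event $\gamma<\gamma_0$ has probability at most $1/N$ and contributes at most $2T$.

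For the lower bounds, it suffices to prove each term separately.

**The task-specific terms.** Fix $B$. Let $\mathcal D$ be the set of pairs $(w,X)$ such that $\frac12\le\|w\|\le1$ and each row $x$ of $X$ lies in the ball and satisfies $\frac14\le x^\top Bw\le\|w\|-\frac14$.

For the first $\lceil T/2\rceil$ tasks, let $w_t$ cycle through $\frac34e_1,\dots,\frac34e_r$, and draw $X_t$ uniformly from the corresponding slice of $\mathcal D$. These tasks ensure that $\sigma_r(\Theta)^2\ge\frac9{16}\lfloor T/(2r)\rfloor\ge T/(8r)$. For the other tasks, draw $(w_t,X_t)$ uniformly from $\mathcal D$. This instance is $\Lambda$-smooth once $\Lambda$ exceeds a constant depending on $d$.

Fix a task of the second kind. Write $w=\bar w+z$, where $z\in\ker(XB)$ and $\bar w\perp\ker(XB)$. The kernel almost surely has dimension $r-k$. Membership in $\mathcal D$ depends on $z$ only through $\|z\|$. So, given $X$, $\bar w$, $\|z\|$ and the other tasks, the vector $z$ is uniform on a sphere in the kernel. All points of this sphere give the same baseline rewards and the same norm.

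*Case $k\le r-2$.* Put $H=r-k-1$ and $h=\frac12N^{-1/4}$. For large $N$, we have $\|z\|^2\ge Hh^2$ with probability at least $\frac12$. On this event, generate $z$ as
$$z=\sqrt{\|z\|^2-Hh^2}\;a_0+h\sum_{j=1}^H\omega_ja_j .$$
Here $(a_0,\dots,a_H)$ is a uniformly random orthonormal basis of the kernel, and $\omega$ is an independent uniform sign vector. Given the basis, Lemma 6 applies with $V_0=1$ and $\beta=N^{-1/2}$. The task therefore has expected regret at least $c(r-k-1)\sqrt N$.

*Case $k=r-1$.* The sphere consists of two points. When $\frac14N^{-1/4}\le\|z\|\le\frac12N^{-1/4}$, Lemma 6 applies with $H=1$, $V_0=\frac1{16}$ and $\beta=N^{-1/2}$. It gives conditional regret at least $c\sqrt N$.

To bound the probability of this event, consider $w=\frac34e_1$ with baseline rows $\frac12Be_1$ and $\frac12B(e_1+e_j)$ for $2\le j\le r-1$. This is an interior point of $\mathcal D$ at which $XB$ has rank $r-1$ and $z=0$. So $\mathcal D$ contains all pairs with $X$ and $\bar w$ near these values and $\|z\|$ small. By Fubini's theorem, the event has probability at least $c'N^{-1/4}$ for large $N$. The task has expected regret at least $c'N^{1/4}$.

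In both cases, sum over the $\lfloor T/2\rfloor$ tasks of the second kind.

**The shared term.** We construct $r-1$ baselines per task and give the learner the first $k$. Write $\mathbb R^d=\mathbb R^r\times\mathbb R^{d-r}$, and assign types $j\in[r]$ to the tasks cyclically. The base point of type $j$ has $w=\frac34e_j$ and baseline rows $\frac12(e_j+e_i)$ for $i\in[r]\setminus\{j\}$.

For $E\in\mathbb R^{(d-r)\times r}$, consider the following $r$ equations in $\psi\in\mathbb R^r$:
$$X(\psi,E\psi)=X(w,0),\qquad\|(\psi,E\psi)\|^2=\|w\|^2.\tag{7}$$
At the base point, with $E=0$ and $\psi=w$, their derivative in $\psi$ is invertible and their derivative in $E$ is zero. The implicit function theorem gives a smooth solution $\theta(E,w,X)=(\psi,E\psi)$ with $\theta(0,w,X)=(w,0)$. At the base point,
$$\partial\theta/\partial E_{i\ell}=\tfrac34\mathbf 1\{\ell=j\}\,e_{r+i}.\tag{8}$$

Choose a small closed ball $\mathcal U_j$ around each base point, and then $h_0>0$. Both can be chosen depending only on $d$ so that the following hold on $\mathcal U_j$ whenever $\max|E_{i\ell}|\le h_0$.

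- The derivatives in (8) are within $1/(4d)$ of their base values.
- The resulting tuples satisfy Assumptions 1 and 2. Indeed, the base values satisfy them strictly, with $\sigma_r^2\ge9T/(32r)$, and moving each column by at most $s$ changes $\sigma_r$ by at most $s\sqrt T$.
- The map $(w,X)\mapsto((I+E^\top E)^{1/2}\psi,X)$ is injective with Jacobian at least $\frac12$. Indeed, it tends to the identity in $C^1$ as $E\to0$.

Draw the pairs $(w_t,X_t)$ independently and uniformly from the balls of their types. For $\omega\in\{\pm1\}^{(d-r)\times r}$, set
$$\theta_t^\omega=\theta(h\omega,w_t,X_t),\qquad h^4=\frac r{48NT}.$$
For large $N$ we have $h\le h_0$. The vector $(I+E^\top E)^{1/2}\psi$ gives the coordinates of $\theta$ in an orthonormal basis of the graph of $E$. So each fixed $\omega$ defines a $\Lambda$-smooth instance, once $\Lambda$ exceeds a constant depending on $d$.

Condition on the draws. By (7), the baseline rewards and column norms do not depend on $\omega$. Flipping $\omega_{i\ell}$ moves a column of type $\ell$ by a distance in $[h,2h]$, and any other column by at most $h/(2d)$. Hence
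$$\tfrac1{96}\le N\sum_t\|\Delta_t^{\omega,(i,\ell)}\|^4\le1 .$$

For fixed $t$, form the matrix with columns $\Delta_t^{\omega,(i,\ell)}/(2h)$. By (8), it is within Frobenius distance $\frac14$ of a matrix of operator norm $\frac34$. Thus we may take $\beta=4h^2$.

Lemma 6, with $H=r(d-r)$, gives average regret at least a constant times $r(d-r)/h^2$. This is at least $c(d-r)\sqrt{rTN}$. After averaging over the draws, some fixed $\omega$ attains this bound. ∎
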